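# Three Stored Examples and One Query: The Exact Threshold for Incremental Learning of Infinite Languages

Claude

*Autonomous unpublished manuscript*

An incremental learner reads a positive presentation one item at a time and cannot reread it. Two remedies have been studied. The learner may store up to $m$ examples, or it may ask in each step whether $k$ items of its choice have already occurred. Case, Jain, Lange, and Zeugmann showed that neither remedy attains the power of unrestricted learning in the limit, however large its bound, even when all target languages are infinite. They proposed studying the two together.

We determine exactly when the combination loses nothing. *Every learnable class of infinite r.e. languages can be learned with $m$ stored examples and $k$ queries per step if and only if $m\ge 3$ and $k\ge 1$.* At the threshold, a single polynomial-time memory rule simulates every learner, keeps its hypothesis space, and never consults the previous hypothesis. Below the threshold, a single learnable class defeats all learners with two stored examples, whatever their bound on queries. For indexed families, finite languages included, all combinations with $m,k\ge1$ coincide with conservative learning.

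## 1. INTRODUCTION

In Gold's (1967) model, a learner may inspect all the data received so far whenever it forms a hypothesis. This is unrealistic for large data sets. The theory of incremental learning therefore asks how much access to the past is needed.

An *iterative* learner sees only its last hypothesis and the current datum (Wiehagen, 1976). A *bounded example-memory* learner also keeps a fixed number of examples (Osherson *et al.*, 1986; Fulk *et al.*, 1994; Lange and Zeugmann, 1996a). A *feedback* learner instead asks a fixed number of questions of the form "has this item occurred?"

Case *et al.* (1999) compared these models on classes of infinite r.e. languages. They found that every additional query adds power, that no fixed number of stored examples replaces one query, and that no fixed number of queries replaces one stored example. They left the study of a hybrid model, with both resources, to future work.

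These results suggest that any fixed bound on data access costs learning power. We show that for infinite languages this is false, and we locate the exact point at which the cost disappears.

Theorem 3 and Corollary 4 say that three stored examples and one query per step are as good as the whole history. The difficulty is that the memory holds only examples supplied by an adversary, and the hypothesis cannot serve as permanent scratch space because it must converge. We show that three examples from an unknown infinite r.e. language can nevertheless be used as a writable register.

Theorem 5 says that two stored examples do not suffice, even with any fixed number of queries and unrestricted coding into hypotheses. Counting memory contents, the usual method for such lower bounds, does not distinguish two examples from three. Our proof instead drives many different runs of the learner into the same state.

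Theorems 6 and 7 treat finite languages. They show that the restriction to infinite languages is necessary, and they characterize the hybrid model on all indexed families.

The closest earlier result is Theorem 5 of Case *et al.* (1999): one query suffices for *indexed* families of infinite languages. It relies on uniformly decidable membership and fails for r.e. classes. Case *et al.* (2014) combined feedback with bounded memories for learners computed by finite automata. Their results concern automatic families, which are indexed. Carlucci *et al.* (2007) studied feedback without access to the last hypothesis, and Carlucci *et al.* (2012) studied ordinal bounds on example memory. Kleinberg *et al.* (2026) studied example buffers for language generation. We know of no earlier constant bound on stored examples and queries that suffices for all learnable classes of infinite r.e. languages.

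## 2. PRELIMINARIES

Let $\mathbb N=\{0,1,2,\dots\}$. We write $\langle\cdot,\cdot\rangle$ for Cantor's pairing function, also extended to triples, and $\pi_1$ for its first projection. The set enumerated by the $e$th Turing machine is $W_e$. "Almost all" means all but finitely many.

### 2.1. Learning in the Limit

A *language* is an r.e. subset of $\mathbb N$. A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. The symbol $\#$ is a pause. We write $\sigma^+$ for the set of numbers in a sequence $\sigma$, and $\diamond$ for concatenation.

A *hypothesis space* is a uniformly r.e. sequence $(h_j)_{j\in\mathbb N}$. An *indexed family* is a uniformly decidable sequence of nonempty languages. An *inductive inference machine* (IIM) is a partial recursive map from finite sequences to $\mathbb N\cup\{?\}$. On the empty sequence it outputs "?".

**Definition 1** (Gold, 1967). An IIM *learns* $L$ if, for every text for $L$, it is defined on all initial segments and its outputs converge to some $j$ with $h_j=L$. $TxtEx$ is the collection of classes learned by some IIM in some hypothesis space.

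An IIM is *set-driven* if its output on $\sigma$ depends only on $\sigma^+$. It is *conservative* if it abandons a hypothesis $j$ only when the data are not contained in $h_j$.

### 2.2. Hybrid Incremental Learning

**Definition 2.** An *$(m,k)$-learner* is an algorithm whose *state* is a pair $(q,S)$. Here $q\in\mathbb N\cup\{?\}$ is its *hypothesis* and $S\subseteq\mathbb N$, with $|S|\le m$, is its *memory*. The initial state is $(?,\emptyset)$.

From its state and the next datum $x$, the learner computes at most $k$ numbers and is told which of them occurred earlier in the text. From the state, $x$, and the answers, it computes a new state $(q',S')$ with $S'\subseteq S\cup\{x\}$.

It *learns* $L$ if, on every text for $L$, all these computations halt and its hypotheses converge to an index of $L$. The resulting learning type is $TxtHyb^{m,k}Ex$.

The cases $k=0$ and $m=0$ are the types $TxtBem^mEx$ and $TxtFb^kEx$ of Case *et al.* (1999). Clearly $TxtHyb^{m,k}Ex\subseteq TxtEx$.

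## 3. RESULTS

We first record what is known about each resource alone.

**Theorem 1** (Case *et al.*, 1999, Theorems 4, 7, and 8). *For every $k$, each of the following collections contains a class of infinite languages:*

1. $TxtFb^{k+1}Ex\setminus TxtFb^kEx$;
2. $TxtFb^1Ex\setminus TxtBem^kEx$;
3. $TxtBem^1Ex\setminus TxtFb^kEx$.

Our main result is the following.

**Theorem 2.** *Let $m,k\in\mathbb N$. Every class of infinite languages in $TxtEx$ belongs to $TxtHyb^{m,k}Ex$ if and only if $m\ge3$ and $k\ge1$.*

Sufficiency is Corollary 4. The necessity of $m\ge3$ is Theorem 5, and the necessity of $k\ge1$ is Theorem 1(2).

### 3.1. Three Examples and One Query Suffice

The next theorem provides one memory rule for all learners and all infinite languages.

**Theorem 3.** *There are a rule for updating a memory of three examples with one query per step, and a map $\mathrm{reg}$ from memories to finite sequences, with the following property. Let $S_0,S_1,\dots$ be the memories on any text for an infinite language $L$. Then each $\mathrm{reg}(S_{n+1})$ equals $\mathrm{reg}(S_n)$ or extends it by one symbol, and the limit of these sequences is a text for $L$.*

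*The rule does not use hypotheses. Both it and $\mathrm{reg}$ are computable in polynomial time.*

We shall write into the register by choosing pairs of examples with a prescribed color. The coloring is a variation on the recursive colorings without infinite recursive homogeneous sets of Specker (1971) and Jockusch (1972). We need the additional feature that certain elements get the desired color with *every* larger partner in the language.

**Lemma 1.** *There is a polynomial-time computable coloring $\chi$ of the two-element subsets of $\mathbb N$ by natural numbers with the following property. For every infinite language $L$ and every $n$, there are infinitely many $u\in L$ such that $\chi(\{u,t\})=n$ for all $t\in L$ with $t>u$.*

*Proof.* We color single numbers in stages. Initially all have color $0$. There is a requirement for each $i=\langle e,n,j\rangle$, and initially all requirements are inactive. An active requirement has a marker.

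At stage $s$, let $a_i$ be the maximum of $i$ and the markers of the active requirements below $i$. Requirement $i=\langle e,n,j\rangle\le s$ needs attention if it is inactive and an element of $(a_i,2^s]$ is enumerated into $W_e$ within $s$ steps. The least such $i$, if there is one, acts. It gives color $n$ to all of $(a_i,2^s]$, becomes active with marker $2^s$, and deactivates all larger requirements.

For $u<t$, let $\chi(\{u,t\})$ be the color of $u$ after stage $\lfloor\log_2t\rfloor$. Storing intervals by their endpoints, we can compute this in polynomial time.

By induction, every requirement acts finitely often. Let $L=W_e$ be infinite and let $i=\langle e,n,j\rangle$. Once the smaller requirements have stopped acting, $a_i$ is constant. Hence $i$ acts a final time, say at stage $s$, and is never deactivated afterwards. From then on $(a_i,2^s]$ keeps color $n$.

Let $u$ be the largest element of $L$ in this interval. Every larger $t\in L$ exceeds $2^s$, so $\chi(\{u,t\})=n$. Since $u>i$ and $j$ was arbitrary, there are infinitely many such $u$. ∎

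*Proof of Theorem 3.* Fix a standard coding of finite sequences in which $0$ codes the empty sequence. If $|S|\le1$, let $\mathrm{reg}(S)$ be empty. Otherwise let it be the sequence coded by the color of the two least elements of $S$.

Given memory $S$ and datum $x$, put $\tau=\mathrm{reg}(S)$ and query $z=\pi_1(|\tau|)$. Let $\tau'=\tau\diamond z$ if the answer is yes, and $\tau'=\tau\diamond\#$ otherwise. Apply the first applicable rule.

1. If $x=\#$, keep $S$.
2. If $S=\emptyset$, store $x$.
3. Let $t=\max S$. If $x\ne t$ and $\chi(\{x,t\})$ codes $\tau'$, the new memory is $\{x,t\}$.
4. Otherwise the new memory contains $\max\{x,t\}$ and, if $|S|\ge2$, the two least elements of $S$.

The largest example seen is always in memory. Rule 3 changes the register from $\tau$ to $\tau'$, and the other rules leave it unchanged.

Suppose the register stays at $\tau$ forever. Then the answer to the query, and hence $\tau'$, is eventually constant. Consider a later time at which the memory is nonempty. Choose $u\in L$ larger than all examples seen so far, as in Lemma 1 for the code of $\tau'$.

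If a larger example is stored when $u$ first arrives, Rule 3 applies. Otherwise $u$ becomes the stored maximum, and Rule 3 applies at the next larger example. Both cases are contradictions.

Thus the register grows forever. All its entries lie in $L\cup\{\#\}$. Each $z\in L$ is queried for infinitely many positions and is eventually always confirmed, so it enters the register. The limit is therefore a text for $L$. Q.E.D.

**Corollary 4.** *For every IIM $M$ there is a $(3,1)$-learner that learns every infinite language learned by $M$, in the same hypothesis space. Its hypothesis is a function of its memory alone. Each update takes time polynomial in the lengths of the stored examples and the current datum.*

*Proof.* Use the rule of Theorem 3. Find the longest prefix $\tau$ of $\mathrm{reg}(S)$ such that $M$ halts on every nonempty prefix of $\tau$ within $\log_2(2+\max S)$ steps, where $\max\emptyset=0$. Output $M(\tau)$. On a text for an infinite language learned by $M$, these prefixes increase to a text for that language. Q.E.D.

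Apart from repetitions, the new hypotheses form an infinite subsequence of those of $M$ on one text. Hence the simulation also preserves learning with anomalies, vacillatory learning, behaviorally correct learning, and bounds on mind changes.

### 3.2. Two Examples Do Not Suffice

**Theorem 5.** *There is a class $\mathcal L\in TxtEx$ of infinite recursive languages that no $(2,k)$-learner learns, for any $k$ and any hypothesis space.*

The proof occupies this subsection. We first construct a class that forces a successful learner into *dead ends*. After such a history, no short continuation by large numbers can be mistaken for a small history using a bounded number of queries. We then show that a learner with two stored examples always has such a continuation.

#### The class

Let $N_0,N_1,\dots$ be an effective list of algorithms that includes all $(2,k)$-learners for all $k$. For each $e$ we construct a class $\mathcal L_e$ of subsets of $\{\langle e,x\rangle:x\in\mathbb N\}$ and, uniformly in $e$, an IIM for it. Every example reveals $e$, so $\mathcal L=\bigcup_e\mathcal L_e$ belongs to $TxtEx$.

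Fix $e$, write $N=N_e$, and identify the $e$th column with $\mathbb N$. Queries outside the column are answered negatively.

A *word* is a finite increasing sequence of positive integers, identified with its set of entries. A set lies *above* a set or number if all its elements are larger. We write $wv$ only when $v$ lies above $w$. The state of $N$ after reading $w$ is $\mathrm{st}(w)=(q(w),S(w))$.

A finite set is *$c$-small* if removing at most $c$ elements leaves a set $A$ that is empty or satisfies $|A|\le\min A$. Subsets of $c$-small sets are $c$-small. Every sufficiently long initial segment of an infinite set fails to be $c$-small.

A *trial* is specified by a number $c$, a finite set $J$ of hypotheses, a word $w_0$, and a partial recursive function $\psi$. It maintains $|J|+1$ words, all initially $w_0$, and serves them cyclically in rounds.

The *bound* $n$ of a round is the maximum of its starting time and all entries of the current words. When serving $w$, the round computes $v=\psi(w,n)$. It checks that $v$ is a nonempty $c$-small word above $n$ and that
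$$q(wv)\ne q(w)\quad\text{or}\quad q(wv)\in J .$$
It then replaces $w$ by $wv$. If a computation diverges or a check fails, the round lasts forever.

A trial is *complete* if all its rounds end. A complete trial produces increasing texts for $|J|+1$ distinct infinite recursive languages. If $N$ converges on one of these texts, its limit lies in $J$. Hence $N$ fails on at least one of the languages.

Let $\mathcal L_e$ consist of $\mathbb N$ and the languages of the first complete trial, if there is one, in an effective list of trials.

To learn $\mathcal L_e$, say that a set $D$ *refutes* a trial if $D\cap(n,s]$ is not $c$-small for some time $s$, where $n$ is the bound of the round in progress at time $s$. Every infinite set refutes every incomplete trial. A complete trial is not refuted by any of its own languages: earlier rounds contribute only numbers at most $n$, and later rounds contribute only numbers above $s$.

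Refutations can be enumerated from positive data. Thus an IIM can find the first unrefuted trial in the limit. It then selects the language whose first extension meets the data. If $0$ appears, it conjectures $\mathbb N$ instead. This IIM learns $\mathcal L_e$.

From now on, suppose that $N$ is a $(2,k)$-learner for $\mathcal L_e$, where we may assume $k\ge1$. Then no trial is complete. Since $\mathbb N\in\mathcal L_e$, the learner is defined on all words. We shall derive a contradiction.

#### Dead ends and covering

**Lemma 2.**

1. *For every $c$ there are a word $\sigma$ and a number $n$ such that $q(\sigma v)=q(\sigma)$ for all $c$-small $v$ above $n$.*
2. *Let $\mathcal G$ be a nonempty r.e. set of words with a common hypothesis, and let $\ell\ge1$. There are $g\in\mathcal G$ and $n$ such that $gv\notin\mathcal G$ for all $v$ above $n$ with $1\le|v|\le\ell$.*

*Proof.* If either assertion failed, a function $\psi$ that searches for the required extension would give a complete trial. In (1), take $J=\emptyset$. In (2), take $c=\ell$, start in $\mathcal G$, and let $J$ contain the common hypothesis. ∎

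We call $g$ in (2) a *dead end of $\mathcal G$ for length $\ell$*, with bound $n$.

**Lemma 3.** *For each word $w$, only finitely many $x$ satisfy $\mathrm{st}(wx)=\mathrm{st}(w)$.*

*Proof.* Suppose infinitely many $x$ do. Choose a maximal set $K$ such that infinitely many of these $x$ cause all of $K$ to be queried in state $\mathrm{st}(w)$. This is possible because $|K|\le k$. Let $I$ be the decidable set of those $x$, with $K$ removed.

By maximality, each element of $I$ is queried for only finitely many $x\in I$. Hence, if $v\subseteq I$ and $\mathrm{st}(wv)=\mathrm{st}(w)$, then $\mathrm{st}(wvx)=\mathrm{st}(w)$ for almost all $x\in I$. The set of these words $wv$ has no dead end, contrary to Lemma 2. ∎

Fix the following constants, which depend only on $k$:
$$\kappa=2k+4,\qquad \lambda=\kappa+7,\qquad r=k(\lambda+1),\qquad \delta=r+\lambda+2\kappa+2,$$
$$\rho=2\delta+2,\qquad R^*=k(k+2)\rho,\qquad c=R^*+(k+2)\rho .$$

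Take $\sigma$ and $n$ from Lemma 2(1) for this $c$, and put $q_0=q(\sigma)$. Using Lemma 3, choose element by element an infinite decidable set $X_0$ above $\sigma$ and $n$ such that $\mathrm{st}(\sigma wx)\ne\mathrm{st}(\sigma w)$ for all words $wx$ over $X_0$.

*Henceforth all words are over $X_0$, and the prefix $\sigma$ is suppressed.* A word is *quiet* if its hypothesis is $q_0$. A set of words is quiet if all its members are. All $c$-small words are quiet, and
$$S(wx)\ne S(w)\quad\text{whenever $w$ and $wx$ are quiet.}\tag{1}$$

A *reservoir* is an infinite decidable subset of $X_0$. Algorithms receive reservoirs as decision procedures. For a reservoir $X$, define the *ball*
$$B(w,X,\ell)=\{wv: v\subseteq X,\ |v|\le\ell\}.$$
Elements of $X$ that are not above $w$ are tacitly discarded.

A *configuration* is a pair $(s,D)$ consisting of a state and a word. To run $N$ from it, we answer queries as if $\sigma$ and $D$ had already been read. The configuration of a word $w$ is $(\mathrm{st}(w),w)$.

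**Definition 3.** A configuration $(s,D)$ is *$j$-covered* by a set $\mathcal W$ of words if there is a finite $\mathcal V\subseteq\mathcal W$ such that

- every word in $\mathcal V$ has state $s$, and
- for every $Z$ with $|Z|\le j$, some $v\in\mathcal V$ satisfies $v\cap Z=D\cap Z$.

The members of $\mathcal V$ are the *covering words*. A word is $j$-covered if its configuration is.

Thus $j$ queries cannot establish that the history lies outside $\mathcal W$. If $\mathcal W$ is r.e., so is the property of being $j$-covered, since only sets $Z\subseteq D\cup\bigcup\mathcal V$ matter. We use two rules.

**(C1)** *Suppose $(s,D)$ is $(j+k|v|)$-covered with covering words $\mathcal V$, and $v$ lies above $D$ and these words. Then the run on $v$ from $(s,D)$ is defined, and its final configuration is $j$-covered by $\{wv:w\in\mathcal V\}$.*

For one step, add the queried numbers to $Z$. A covering word that agrees with $D$ on the enlarged set makes the same transition. Now use induction on $|v|$.

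**(C2)** *Suppose finitely many configurations $(s,D_i)$ are $j$-covered by $\mathcal W$. If every $Z$ with $|Z|\le j$ satisfies $D_i\cap Z=D\cap Z$ for some $i$, then $(s,D)$ is $j$-covered by $\mathcal W$.*

This is immediate from the definition.

The next lemma says that a stored example can always be dislodged.

**Lemma 4.** *Let $B(w,X,\kappa)$ be quiet and let $y\in S(w)$. There is $v\subseteq X$ with $|v|<\kappa$ such that $y\in S(wv)$, but $y\notin S(wvx)$ for infinitely many $x\in X$.*

*Consequently, if $B(w,X,2\kappa)$ is quiet, then $S(wv)\subseteq v$ for some $v\subseteq X$ with $|v|\le2\kappa$.*

*Proof.* Suppose the first assertion fails. Thinning $X$ element by element, we may assume that all words in $B(w,X,\kappa)$ keep $y$. Say that $u$ *clears* $p$ if $|u|\le k+2$ and $S(wpu)=\{y\}$, where $p$ and $u$ are words over $X$.

*Case A.* Every $p$ with $|p|\le k$ is cleared by words above every bound. Put $\ell=2k+3$.

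*Case B.* Some such $p$ is not. Replace $w$ by $wp$ and $X$ by a tail, so that no word in $B(w,X,k+2)$ has memory $\{y\}$. Put $\ell=k+1$.

In both cases, all words in $B(w,X,\ell+1)$ are quiet and keep $y$. Let $\mathcal G$ consist of the words $wv$, with $v\subseteq X$, that are $k$-covered by $B(w,X,\ell)$. It contains $w$. We show that $wv\in\mathcal G$ implies $wvx\in\mathcal G$ for almost all $x\in X$, contrary to Lemma 2.

For large $x$, (C1) shows that $wvx$ has the state of a word in $B(w,X,\ell+1)$. By (1), its memory is $\{y,x\}$ or $\{y\}$. The latter occurs only in Case A.

Suppose the memory is $\{y\}$. For every $p\subseteq vx$ with $|p|\le k$, choose $k+1$ pairwise disjoint clearing words $u$ above $x$. The words $wpu$ cover $wvx$: given $Z$, take $p=vx\cap Z$ and a word $u$ disjoint from $Z$.

Suppose the memory is $\{y,x\}$. In Case A, choose $k+1$ pairwise disjoint clearing words $u$ above $v$ for every $p\subseteq v$ with $|p|\le k$. These choices do not depend on $x$, so we may take $x$ above them. In Case B, let $u$ be empty. In either case (1) gives $S(wpux)=\{y,x\}$, and these words cover $wvx$.

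The second assertion follows by applying the first to each element of $S(w)$ in turn. ∎

We also need a way to reach the same number by several otherwise disjoint routes.

**Lemma 5.** *Let $X$ be a reservoir and $j\in\mathbb N$. Suppose an algorithm, given $p\subseteq X$ with $|p|\le j$ and a reservoir $Y\subseteq X$ above $p$, returns a finite subset of $Y$ with one marked element. Call the subset a $p$-gadget and the marked element its center.*

*From any finite $A\subseteq X$ one can compute a reservoir $Y\subseteq X$ above $A$ with the following property. For each $u\in Y$ and each $p\subseteq A$ with $|p|\le j$, one can compute $j+1$ $p$-gadgets with center $u$ that lie above $A$ and pairwise meet only in $u$.*

*Proof.* List the relevant sets $p$ as $p_1,\dots,p_n$, each one $j+1$ times. Let $Y_0$ be the part of $X$ above $A$. Apply the algorithm to $p_i$ and successive tails of $Y_{i-1}$, obtaining infinitely many gadgets, each above the previous one. Let $Y_i$ be the reservoir of their centers.

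A gadget of level $i$ meets $Y_i$ only in its center, and all gadgets of later levels lie in $Y_i$. Thus $Y=Y_n$ works. ∎

#### Tame balls

A word $wx$ is a *reset* if $S(wx)=\{x\}$. A ball $B(w,X,\ell)$ is *tame* if it is quiet and none of its words other than $w$ is a reset.

By (1), an empty memory is followed by a reset. Hence, among the words of a tame ball that do not have maximal length, memories are nonempty and reading $x$ has only the following effects:
$$\{z\}\to\{z,x\},\qquad \{z,d\}\to\{z,x\},\ \{z\},\ \{d,x\},\text{ or }\{d\}.\tag{2}$$

**Lemma 6.** *Let $\ell\ge1$, $R\ge k\ell$, and $R'=R+k(R+\ell)$. Let $\mathcal W$ be an r.e. set of words, let $w\in\mathcal W$, and let $X$ be a reservoir. Let $\mathcal W'$ consist of the extensions of words in $\mathcal W$ by at most $R+2\ell$ elements of $X$, and suppose $\mathcal W'$ is quiet.*

*Then there are an extension $h$ of $w$ by elements of $X$ and a reservoir $Y\subseteq X$ such that*

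1. *$B(h,Y,\ell)$ is tame;*
2. *all its words are $(R-k\ell)$-covered by $\mathcal W'$;*
3. *none of its words other than $h$ is $R'$-covered by $\mathcal W$.*

*Proof.* Let $\mathcal W_1$ consist of the extensions of words in $\mathcal W$ by at most $R+\ell$ elements of $X$. Among the extensions of $w$ over $X$ that are $R'$-covered by $\mathcal W$, take a dead end $h_0$ for length $R+\ell$. Let $X_1$ be a tail of $X$ above $h_0$, its bound, and its covering words. By (C1), all words of $B(h_0,X_1,R+\ell)$ are $R$-covered by $\mathcal W_1$. In particular, they are quiet.

If $B(h_0p,Y,\ell)$ is tame for some $p\subseteq X_1$ with $|p|\le R$ and some reservoir $Y\subseteq X_1$, take $h=h_0p$.

Otherwise, for all such $p$ and $Y$, a search finds a nonempty $v\subseteq Y$ with $|v|\le\ell$ such that $h_0pv$ is a reset. Regard $v$ as a $p$-gadget centered at its last element. Build a reservoir $X^*=\{u_0<u_1<\cdots\}$ by taking $u_n$ from Lemma 5 with $j=R$ and $A=\{u_0,\dots,u_{n-1}\}$.

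Every quiet reset $h_0w'u$ with $w'u\subseteq X^*$ is $R$-covered by $\mathcal W_1$. Indeed, given $Z$ with $|Z|\le R$, put $p=w'\cap Z$ and choose a $p$-gadget $v$ with center $u$ that meets $Z$ at most in $u$. Then $h_0pv$ has the same state as $h_0w'u$ and agrees with it on $Z$. So (C2) applies.

Now take a dead end $h$ for length $\ell$ among the extensions of $h_0$ over $X^*$ that are $R$-covered by $\mathcal W_1$. Let $Y$ be a tail of $X^*$ above $h$, its bound, and its covering words. Rule (C1) gives assertion 2, so the ball is quiet. No proper extension of $h$ in the ball is $R$-covered by $\mathcal W_1$. This gives assertions 1 and 3. ∎

The next lemma is the core of the proof. In a tame ball, one cannot effectively find examples that are certain to remain available as stored examples.

**Lemma 7.** *Let $B(h,X,t+r+\lambda+2)$ be tame. No algorithm performs the following task for all $p\subseteq X$ with $|p|\le r$ and all reservoirs $Y\subseteq X$ above $p$.*

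*Return $u\in Y$ and a finite set $\mathcal V$ of words over $Y$, each containing $u$ and of length at most $t$, such that for almost all $x\in X$ some $v\in\mathcal V$ satisfies $S(hpvx)=\{u,x\}$.*

*Proof.* Suppose such an algorithm exists. Regard $\bigcup\mathcal V$ as a $p$-gadget with center $u$. Build $X^*=\{u_0<u_1<\cdots\}$ from Lemma 5 as in the preceding proof, now with $j=r$. Also require that $u_n$ lie above all gadgets chosen for earlier elements and be an exceptional $x$ for none of them. This is a decidable condition that almost all candidates satisfy.

For a word $wab$ over $X^*$, call $((q_0,\{a,b\}),hwab)$ a *pair configuration*. It is $r$-covered by words of $B(h,X,r+t+1)$ that end in $b$. To see this, given $Z$, put $p=w\cap Z$ and take a $p$-gadget for $a$ that meets $Z$ at most in $a$. It provides a word $hpvb$ with memory $\{a,b\}$ that agrees with $hwab$ on $Z$.

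Put $\mathcal W=B(h,X,r+t+2)$. Since $r=k\lambda+k$, rule (C1) yields:

(†) *Every pair configuration is $k\lambda$-covered by $\mathcal W$. So is every configuration obtained from one by reading one more element of $X^*$.*

Let $\mathcal G$ consist of the extensions of $h$ over $X^*$ that are $k\lambda$-covered by $\mathcal W$. Take a dead end $g$ of $\mathcal G$ for length $\lambda$. Let $Y$ be a tail of $X^*$ above $g$, its bound, and its covering words. By (C1), each proper extension of $g$ in $B(g,Y,\lambda)$ shares its state and last element with a proper extension of $h$ in the original tame ball. Hence $B(g,Y,\lambda)$ is tame.

We shall find a proper extension of $g$ in this ball that belongs to $\mathcal G$. All extensions used below add at most $\kappa+6<\lambda$ elements, so (2) applies to them.

After one or two elements of $Y$, the memory consists of the last element and some other element $y$. Apply Lemma 4 to $y$. We obtain a proper extension $f$ of $g$, by at most $\kappa+1$ elements, that keeps $y$ but loses it on infinitely many next data $d\in Y$.

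By (2), $S(f)=\{y,a\}$, where $a$ is the last element of $f$. For these $d$, the memory $S(fd)$ is $\{a,d\}$ or $\{a\}$. The first possibility would put $fd$ in $\mathcal G$ by (†). Thus there is an infinite $H\subseteq Y$ with
$$S(fd)=\{a\}\qquad(d\in H).$$

We next make the learner's behavior on $H$ uniform. Consider the state $(q_0,\{z,d\})$ and datum $d'$, where $z<d<d'$, $z\in H\cup\{a\}$, and $d,d'\in H$. The queries in this situation are defined, by (†).

We can thin $H$ so that these queries never include an element of $H$ other than $z,d,d'$. This is the usual free set argument (cf. Cholak *et al.*, 2005), applied once to pairs, for $z=a$, and once to triples. For $n=2,3$, color each $(n+1)$-subset by the set of positions whose element is queried for the other $n$ elements. On an infinite homogeneous set this color is empty. Otherwise, fixing $n$ well-separated elements and varying the remaining one would give $k+1$ queries.

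The transition is now the same for all histories $f\cup A$ in which $A\subseteq H$ lies below $d'$ and contains the stored elements of $H$. By Ramsey's theorem, thin $H$ again so that the choice of which of $z,d,d'$ to retain depends only on whether $z=a$. We do not need $H$ to be decidable.

*Claim.* Let $f'$ be $f$ or $fd_1d_2$, with $d_1,d_2\in H$, and let $z$ be its last element. Suppose $S(f'd)=\{z\}$ for all $d\in H$ above $z$. Then the transition from $\{z,d\}$ on $d'$ leads to $\{d\}$.

By (2), $S(f'dd')=\{z,d'\}$. Reading one further element shows that the transition has one of the four forms in (2). We exclude three.

- If it leads to $\{d,d'\}$, then the word $f'dd'd''$ has a pair configuration. Hence it belongs to $\mathcal G$.
- If it leads to $\{z,d'\}$, read $d'$ from the pair configuration with memory $\{z,d\}$ and history $f'd$. The result is the configuration of the word $f'dd'$, which therefore belongs to $\mathcal G$.
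- If it leads to $\{z\}$, choose $d'\in H$ with $k\lambda+1$ elements $d\in H$ between $z$ and $d'$. For each of them, $((q_0,\{z\}),f'dd')$ is $k\lambda$-covered by (†). Every set of at most $k\lambda$ numbers misses one such $d$. Hence $f'd'\in\mathcal G$ by (C2).

Each case contradicts the choice of $g$. This proves the claim.

Apply the claim to $f$. For $d_1<d_2<d$ in $H$, it gives $S(fd_1d_2d)=\{d_2\}$. We may therefore apply it to $fd_1d_2$ as well. By uniformity, the transition from $\{d_1,d_2\}$ on $d$ leads to $\{d_2\}$.

Consequently, reading $d$ from the pair configuration with memory $\{d_1,d_2\}$ and history $fd_1d_2$ gives the configuration of the word $fd_1d_2d$. By (†), that word belongs to $\mathcal G$, a contradiction. ∎

#### Bringing several runs into the same state

A ball is *full* if it is quiet and all its words have two-element memories. A full ball is tame. By (1), every step within it stores the new datum and keeps exactly one old example.

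**Lemma 8.** *Every tame ball $B(h,X,\ell+\delta)$ contains a full ball $B(h',Y,\ell)$ with $Y\subseteq X$.*

*Proof.* Put $t=\ell+2\kappa$. Given $p$ and $Y$ as in Lemma 7, search for $v\subseteq Y$ with $|v|\le t$ and $S(hpv)=\{u\}$ for some $u\in v$. By (2), such a word satisfies $S(hpvx)=\{u,x\}$ for all $x\in X$ above it. Lemma 7 therefore shows that the search fails for some $p$ and $Y$.

By Lemma 4, choose $v_0\subseteq Y$ with $|v_0|\le2\kappa$ and $S(hpv_0)\subseteq v_0$. No memory in $B(hpv_0,Y,\ell)$ is empty or a singleton. ∎

**Lemma 9.** *Let $B(h,X,\delta+2)$ be full. Let $\Gamma$ be an r.e. set of pairs $(v,Q)$, with $v$ a word and $Q$ a nonempty finite set. Suppose that for every $v\subseteq X$ with $|v|\le\delta$, every reservoir $Y\subseteq X$ above $v$ contains a set $Q$ with $(v,Q)\in\Gamma$.*

*Then there is $(v,Q)\in\Gamma$, with $v,Q\subseteq X$, $|v|\le\delta$, and $Q$ above $v$, such that infinitely many $x\in X$ satisfy*
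$$S(hvax)=\{a,x\}\quad\text{for all }a\in Q .$$

*Proof.* Given $p$ and $Y$ as in Lemma 7, search for $v'\subseteq Y$ with $|v'|\le2\kappa$, an element $u\in v'$, and $Q\subseteq Y$ above $v'$, such that $(pv',Q)\in\Gamma$ and
$$S(hpv'a)=\{u,a\}\quad\text{for all }a\in Q.$$

The search succeeds. Lemma 4 supplies $v'$ with $S(hpv')\subseteq v'$. One of the two stored elements survives for infinitely many next data $a\in Y$. These data form a reservoir, which contains a suitable $Q$.

Suppose the conclusion fails. Then for almost all $x\in X$, some $a\in Q$ satisfies $S(hpv'ax)=\{u,x\}$. Returning $u$ and $\mathcal V=\{v'a:a\in Q\}$ contradicts Lemma 7 with $t=2\kappa+1$. ∎

Fix words $g_1,\dots,g_n$. A *star* with center $a$ is a tuple $(v_1,\dots,v_n)$ of words that contain $a$ and pairwise meet only in $a$. It *accepts* a number $x$ above it if
$$S(g_iv_ix)=\{a,x\}\qquad(1\le i\le n).$$

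A *clique* for $g_1,\dots,g_n$ is a sequence of $2n^2$ stars, with words of length at most $\delta+n$, in which each star lies above the previous one and accepts the centers of all later ones. Being a clique is decidable.

**Lemma 10.** *Suppose $B(g_i,X,\delta+n+2)$ is full for $1\le i\le n$.*

1. *Given a clique in $X$ and $x\in X$ above it, some star accepts $x$ and is centered at one of the clique's centers. Its words have length at most $\delta+n+1$ and use only numbers from the clique.*
2. *Every reservoir $Y\subseteq X$ contains a clique.*

*Proof.* (1) Let $a<b$ be centers, and let $v_i$ be the $i$th word of the star at $a$. Put $w_i^{\{a,b\}}=v_ib$. Then $S(g_iw_i^{\{a,b\}})=\{a,b\}$. On reading $x$, exactly one of $a,b$ survives. Call it the winner. This defines one tournament on the centers for each $i$.

In a tournament, at most $2n-1$ vertices have fewer than $n$ wins, because any $M$ vertices have $M(M-1)/2$ wins among themselves. Since $n(2n-1)<2n^2$, some center $a$ has at least $n$ wins in every tournament.

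Choose distinct centers $b_1,\dots,b_n$ such that $a$ beats $b_i$ in tournament $i$. The word $w_i^{\{a,b_i\}}$ uses only numbers from the $i$th word of the star at $a$ and from the star at $b_i$. These $n$ words therefore form the required star.

(2) It suffices to find, in every reservoir $Y\subseteq X$, a star with words of length at most $\delta+n$ that accepts infinitely many elements of $Y$. We can then pass to the reservoir of accepted elements and repeat.

We use induction on $n$. For $n=1$, apply Lemma 9 with all pairs $(v,\{a\})$ in $\Gamma$, and take the word $va$.

For $n>1$, let $(v,Q)\in\Gamma$ if $Q$ is the set of centers of a clique for $g_1,\dots,g_{n-1}$ that lies in $Y$ above $v$. By induction, Lemma 9 applies to $g_n$ and $Y$. It yields $v$, such a clique, and infinitely many $x$.

For each sufficiently large such $x$, part (1) gives a star for $g_1,\dots,g_{n-1}$ that accepts $x$. Only finitely many stars can arise, so one of them works for infinitely many $x$. If its center is $a$, add $va$ as the $n$th word. This word meets the others only in $a$, since the clique lies above $v$. ∎

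#### Completion of the proof of Theorem 5

Let $\mathcal W^*$ be the set of $R^*$-small words. Apply Lemma 6 to $\mathcal W^*$ and the empty word, with $\ell=\rho$ and $R=k\rho$. Here $R'=R^*$, and the required extensions are $c$-small, hence quiet. Then apply Lemma 8. We obtain a full ball $B(h,X,\delta+2)$ such that
$$\text{no proper extension of $h$ in this ball is $R^*$-covered by $\mathcal W^*$.}\tag{3}$$

List the subsets of $h$ of size at most $R^*$ as $p_1,\dots,p_n$, each one $R^*+1$ times. Now put $\ell=3\delta+n+2$ and $R=R^*+k\ell$. Shrink $X$ so that it lies above $h$ and above $R+2\ell$. Every extension of $p_i$ by at most $R+2\ell$ elements of $X$ then belongs to $\mathcal W^*$.

For $i=1,\dots,n$ in turn, apply Lemma 6 with $\mathcal W=\{p_i\}$, followed by Lemma 8. Each time, replace $X$ by the resulting reservoir, taken above the word just constructed. We obtain extensions $g_i$ of $p_i$ and a final reservoir $X$ such that

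- the sets $g_i\setminus p_i$ are pairwise disjoint, above $h$, and below $X$;
- each ball $B(g_i,X,2\delta+n+2)$ is full;
- every word in these balls is $R^*$-covered by $\mathcal W^*$.

For $v\subseteq X$ with $|v|\le\delta$, let $(v,Q)\in\Gamma$ if $Q$ is the set of centers of a clique for $g_1v,\dots,g_nv$ that lies in $X$ above $v$. By Lemma 10(2), Lemma 9 applies to $h$ and $\Gamma$.

Take the resulting $v$ and clique, and one of the resulting $x$ above the clique. Lemma 10(1) gives a star $(v_1,\dots,v_n)$ that accepts $x$ and has a center $a\in Q$. Thus the words
$$f=hvax,\qquad f_i=g_i\,v\,v_i\,x\quad(1\le i\le n)$$
all have state $(q_0,\{a,x\})$. Each $f_i$ is $R^*$-covered by $\mathcal W^*$.

Let $|Z|\le R^*$. There are $R^*+1$ indices $i$ with $p_i=h\cap Z$. The corresponding sets $(g_i\setminus p_i)\cup(v_i\setminus\{a\})$ are pairwise disjoint, so one of them misses $Z$. For that index, $f_i\cap Z=f\cap Z$.

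By (C2), $f$ is $R^*$-covered by $\mathcal W^*$. This contradicts (3) and proves Theorem 5, and with it Theorem 2. Q.E.D.

### 3.3. Classes Containing Finite Languages

The register of Theorem 3 needs an unending supply of new examples. The next theorem shows that this limitation cannot be removed. Kinber and Stephan (1995) proved it for iterative learners. Our proof uses the search for stabilizing sequences familiar from Fulk (1990).

**Theorem 6.** *Every class in $TxtHyb^{m,k}Ex$ is learned by a set-driven IIM, after the finite sets are added to the hypothesis space.*

*Proof.* Let $q(\sigma)$ be the hybrid learner's hypothesis after an arbitrary finite sequence $\sigma$. Fix an effective list of all finite sequences. On data $D$, look for the first $\sigma$ over $D\cup\{\#\}$, of length at most $|D|$, such that $q(\sigma\diamond\tau)=q(\sigma)$ for all $\tau$ over $D\cup\{\#\}$ of length at most $|D|+m+1$. Output $q(\sigma)$ if there is one, and a canonical index of $D$ otherwise.

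Suppose the target $L$ is infinite. By the locking sequence lemma (Blum and Blum, 1975), some sequence over $L\cup\{\#\}$ has no extension over $L\cup\{\#\}$ that changes the hypothesis. The search converges to the first such sequence, and its hypothesis is correct.

Suppose $L$ is finite, $D=L$, and the search finds $\sigma$. Continue $\sigma$ with a list of $D$ and then $m+1$ pauses. During the pauses the hypothesis and the set of past examples are fixed, and the memory can only shrink. Some pause therefore leaves the state unchanged, and all further pauses do so too. Hence $q(\sigma)$ is the limit on a text for $L$ and is correct. Q.E.D.

Some classes in $TxtEx$ have no set-driven learner (Schäfer-Richter, 1984; Fulk, 1990). Thus no pair $(m,k)$ attains all of $TxtEx$ once finite languages are admitted.

For indexed families we can identify the loss exactly. As is customary, we allow as hypothesis space any indexed family containing all target languages. In this setting, set-driven learnability and conservative learnability are equivalent (Lange and Zeugmann, 1996b).

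**Theorem 7.** *Let $m,k\ge1$. An indexed family is learned by an $(m,k)$-learner if and only if it is conservatively learnable.*

*Proof.* Necessity follows from Theorem 6 and the equivalence just stated.

Conversely, let $M$ be conservative. We construct a $(1,1)$-learner that stores the largest example $t$ seen so far, including the current datum. Its hypothesis encodes a sequence $\sigma$, a counter $i\ge-1$, and $M(\sigma)$. It denotes $h_{M(\sigma)}$, or $h_0$ if $M(\sigma)={?}$. Initially $\sigma$ is empty and $i=-1$. Nothing happens before the first example, and pauses are never appended to $\sigma$. On datum $x$, the learner proceeds as follows.

1. If $i=-1$, $M(\sigma)\ne{?}$, and $(\sigma\diamond x)^+\subseteq h_{M(\sigma)}$, keep the hypothesis.
2. If $i=-1$ and this test fails, append $x$ and $t$ to $\sigma$, and set $i=t$.
3. If $i\ge0$, append $x$, query $i$, and append $i$ if it has occurred. Then decrease $i$ by one.

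Whenever the counter returns to $-1$, the set $\sigma^+$ contains every example seen. If Rule 2 were used infinitely often, $\sigma$ would therefore grow to a text for the target $L$. Then $M$ would converge to an index of $L$, and the test would eventually always succeed. This is a contradiction.

Hence $\sigma$ reaches a final value, and $L\subseteq h_{M(\sigma)}$. Being conservative, $M$ keeps this hypothesis on every continuation of $\sigma$ to a text for $L$. It is therefore correct. Q.E.D.

## 4. CONCLUSIONS AND FUTURE DIRECTIONS

For infinite r.e. languages, neither stored examples nor queries alone can replace the history. Together they do so as soon as there are three examples and one query, and further resources then add nothing. No fixed number of queries makes up for the third example. For arbitrary indexed families, the hybrid hierarchy already collapses at one example and one query, where it equals conservative learning.

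Three questions remain. First, our simulation has fast updates but may converge much later than the learner it simulates. It would be useful to know whether more examples or queries reduce this delay. Second, we have not determined all inclusions between the hybrid types with one or two stored examples. Third, for general r.e. classes containing finite languages, Theorem 6 gives only an upper bound, and a characterization is still missing.

## REFERENCES

Blum, L., and Blum, M. (1975), Toward a mathematical theory of inductive inference, *Inform. and Control* **28**, 125–155.

Carlucci, L., Case, J., Jain, S., and Stephan, F. (2007), Results on memory-limited U-shaped learning, *Inform. and Comput.* **205**, 1551–1573.

Carlucci, L., Jain, S., and Stephan, F. (2012), Learning with ordinal-bounded memory from positive data, *J. Comput. System Sci.* **78**, 1623–1636.

Case, J., Jain, S., Lange, S., and Zeugmann, T. (1999), Incremental concept learning for bounded data mining, *Inform. and Comput.* **152**, 74–110.

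Case, J., Jain, S., Ong, Y. S., Semukhin, P., and Stephan, F. (2014), Automatic learners with feedback queries, *J. Comput. System Sci.* **80**, 806–820.

Cholak, P., Giusto, M., Hirst, J., and Jockusch, C. (2005), Free sets and reverse mathematics, *in* "Reverse Mathematics 2001" (S. Simpson, Ed.), Lecture Notes in Logic, Vol. 21, pp. 104–119.

Fulk, M. (1990), Prudence and other conditions on formal language learning, *Inform. and Comput.* **85**, 1–11.

Fulk, M., Jain, S., and Osherson, D. N. (1994), Open problems in systems that learn, *J. Comput. System Sci.* **49**, 589–604.

Gold, E. M. (1967), Language identification in the limit, *Inform. and Control* **10**, 447–474.

Jockusch, C. (1972), Ramsey's theorem and recursion theory, *J. Symbolic Logic* **37**, 268–280.

Kinber, E., and Stephan, F. (1995), Language learning from texts: Mindchanges, limited memory, and monotonicity, *Inform. and Comput.* **123**, 224–241.

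Kleinberg, J., Mehrotra, A., Saberi, A., and Velegkas, G. (2026), On language generation in the limit with bounded memory, arXiv:2605.30324.

Lange, S., and Zeugmann, T. (1996a), Incremental learning from positive data, *J. Comput. System Sci.* **53**, 88–103.

Lange, S., and Zeugmann, T. (1996b), Set-driven and rearrangement-independent learning of recursive languages, *Math. Systems Theory* **29**, 599–634.

Osherson, D. N., Stob, M., and Weinstein, S. (1986), "Systems that Learn," MIT Press, Cambridge, MA.

Schäfer-Richter, G. (1984), "Über Eingabeabhängigkeit und Komplexität von Inferenzstrategien," Dissertation, RWTH Aachen.

Specker, E. (1971), Ramsey's theorem does not hold in recursive set theory, *in* "Logic Colloquium '69," pp. 439–442, North-Holland, Amsterdam.

Wiehagen, R. (1976), Limes-Erkennung rekursiver Funktionen durch spezielle Strategien, *Elektron. Informationsverarb. Kybernet.* **12**, 93–99.
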